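# Identification of the inputs of a generic white box in hybrid models with unknown feedback structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured hybrid model combines known subprocesses (white boxes) with unknown ones (black boxes). Fiedler and Schuppert identify such models when the flowsheet is a known tree and derivatives of the input-output map are available. We consider dynamic models with feedback. Neither the flowsheet nor the number of states is known, and the data consist of one scalar time series.

We assume that every black box has at most $d$ inputs, that all boxes are of the same class $C^\nu$, $1\le\nu\le\infty$, and that the output depends, with nonzero derivative, on one generic white box. The input vector of that box is required to follow a stationary distribution of dimension greater than $d$, without exact repetitions. We prove that every model of this kind which reproduces the time series along a bounded orbit also reproduces the input vector, in the time average. The black boxes need not be generic. The threshold $d$ is optimal. For finite $\nu$ we give an error estimate for finite noisy records, with exponents which do not depend on the size of the plant.

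Under the same assumptions on the data, a generic known scalar observable therefore recovers an unknown sparse network in its true coordinates. Delay embedding recovers it only up to a diffeomorphism. We also prove a version for smooth differential equations.

## 1 Introduction

Process models in chemical engineering and biology are rarely known completely. In a *structured hybrid model* (SHM), the subprocesses which are understood enter as known functions, or *white boxes*. The others are left as arbitrary functions of a few variables, the *black boxes*.

Fiedler and Schuppert [9] showed why such models can extrapolate from highly correlated data. Suppose that the flowsheet is a known tree of monotone $C^5$ boxes, that the white boxes are generic, and that no black box has more than $d$ inputs. Then the derivatives of the input-output map along a suitable $d$-dimensional data base determine all black boxes, up to trivial calibrations.

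An operating plant poses three further difficulties:

- (i) It contains feedback loops, and its flowsheet may itself be uncertain.
- (ii) Its states are produced by its own dynamics. Most of them can be neither chosen nor measured.
- (iii) Its records contain finitely many noisy values, and no derivatives.

Feedback and stability are both listed as open problems in [9]. The standard answer to (ii) is the embedding theorem of Takens [21], [19], which reconstructs the dynamics from one generic scalar observable. If the dynamics is unknown, however, the reconstruction is determined only up to a diffeomorphism. Knowing the observable does not remove this ambiguity, because many diffeomorphisms preserve it. The physical meaning of the individual variables is lost.

In the present paper we show that one generic white box, together with the bound $d$, restores this meaning. No other information on the flowsheet is needed.

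We fix integers $1\le d<m$, a differentiability class $1\le\nu\le\infty$, and a countable *library* of known $C^\nu$ functions, such as sums and products. Library functions may have any number of inputs and need not be generic. A black box is any scalar $C^\nu$ function of at most $d$ real variables. A *circuit* is a finite feed-forward composition of black boxes and library functions. Signals may branch.

One further white box $\psi\in C^\nu(\mathbb R^m,\mathbb R)$ is distinguished. By a *model* we mean a system

$$z_t=Z(x_t),\qquad w_t=\psi(z_t),\qquad x_{t+1}=F(x_t,w_t),\qquad y_t=G(x_t,w_t), \tag{1.1}$$

where $x_t\in\mathbb R^n$, the dimension $n$ is arbitrary, and $F,Z,G$ are circuits. Only the scalar $y_t$ is measured. Our single monotonicity assumption is

$$G_w(x,w)\neq0\quad\text{for all }x,w. \tag{1.2}$$

The black-white-black tree of [9] corresponds to $Z=(u_1(x_1),\dots,u_m(x_m))$ and $G=v(w)$. The setting of Takens corresponds to $Z=\mathrm{id}$, $G=w$, with $F$ independent of $w$. The white box may also lie inside a feedback loop. If its value needs a known number $\tau$ of steps to reach the sensor, we regard $y_{t+\tau}$ as the output at time $t$ and impose (1.2) on that output.

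We compare two models, the *plant* and a *rival*, and mark quantities of the rival by a tilde. They share $\psi$. Their state dimensions, flowsheets, and black boxes may all differ.

Our approach goes back to Hilbert's problem XIII [10]. Hilbert counted Taylor coefficients to see that most analytic functions are not compositions of analytic functions of fewer variables. Vitushkin [22] proved the counterpart for finite differentiability. In the language of Kolmogorov and Tikhomirov [14], a bounded set of $C^\nu$ functions on a $d$-dimensional cube is covered by

$$\exp(C\varepsilon^{-d/\nu}) \tag{1.3}$$

balls of radius $\varepsilon$ in the sup-norm, whereas functions of more variables need many more. In [9] this fact appears as a source of instability. We use it as the mechanism of identification. Black boxes cannot imitate a generic $\psi$ on a set of dimension greater than $d$. A rival can therefore reproduce the output only by evaluating $\psi$ where the plant does. The difficulty is that the set in question is not given in advance: it depends on the black boxes and, through feedback, on $\psi$ itself.

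We now specify our assumptions. All norms on Euclidean spaces are maximum norms. The space $C^\nu(\mathbb R^m,\mathbb R)$ carries the topology of uniform convergence of derivatives on compact sets. A subset is *prevalent* if its complement lies in a Borel set all of whose translates are null for one compactly supported probability measure [11]. We call a property *generic* if it holds on a set which is both residual and prevalent. Countably many generic properties hold simultaneously, generically.

Stationary operation of the plant is described by an invariant probability measure $\mu$ with compact support $D$, the *data base*. We require the inputs of $\psi$ to have dimension greater than $d$:

$$\mu\{x;\ Z(x)\in E\}=0\quad\text{for all Borel sets }E\text{ with }\dim_H E\le d. \tag{1.4}$$

We also require that they do not repeat:

$$z_t\neq z_0\quad\text{for all }t\ge1\text{ and }\mu\text{-almost all }x_0. \tag{1.5}$$

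An orbit is *typical* if it is bounded and its empirical measures converge weakly to $\mu$. For ergodic $\mu$, almost every orbit is typical.

**Theorem 1.1** *Let $1\le\nu\le\infty$. For generic $\psi\in C^\nu(\mathbb R^m,\mathbb R)$, the following holds for every plant and every rival satisfying (1.2), and for every compactly supported invariant probability measure $\mu$ of the plant satisfying (1.4), (1.5).*

*(a) If a typical orbit of the plant and a bounded orbit of the rival have the same output, $y_t=\tilde y_t$ for all $t\ge0$, then*

$$\lim_{T\to\infty}\frac1T\sum_{t<T}|z_t-\tilde z_t|=0. \tag{1.6}$$

*(b) If the rival has a compactly supported invariant probability measure under which $(\tilde y_t)_{t\ge0}$ has the same law as $(y_t)_{t\ge0}$ has under $\mu$, then $(\tilde z_t)_{t\ge0}$ and $(z_t)_{t\ge0}$ have the same law as well.*

The white box is chosen first, and then serves all plants and all rivals. Symmetric, degenerate, and nonmonotone black boxes are admitted, subject only to (1.2). For every nonconstant $\psi$, the conclusion can fail on data of dimension exactly $d$; see proposition 6.3.

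Our second result concerns finite noisy data, for $\nu<\infty$. A *bounded family* is specified by a flowsheet and two integers $R,R'$. It consists of all models on that flowsheet whose black boxes have $C^\nu$-norm at most $R'$, and which satisfy $|G_w|\ge1/R'$ on the cube $|x|,|w|\le R$.

Let measurements $y_1,\dots,y_T$ be given, divided into $K$ consecutive *runs*. An *$\varepsilon$-record* of a model is a sequence $(x_t,w_t)$ in the cube such that, with $z_t=Z(x_t)$,

$$|w_t-\psi(z_t)|\le\varepsilon,\qquad |y_t-G(x_t,w_t)|\le\varepsilon,\qquad |x_{t+1}-F(x_t,w_t)|\le\varepsilon. \tag{1.7}$$

The last condition is imposed only within each run. Given records of plant and rival for the same measurements and runs, let $B(r)$ be the number of times $t$ with

$$|z_t-\tilde z_t|\ge r\qquad\text{and}\qquad |z_t-z_s|\ge r\ \text{ for all }s\ne t. \tag{1.8}$$

Thus $B(r)$ counts the errors of size at least $r$ among the $r$-isolated samples.

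**Theorem 1.2** *Let $1\le\nu<\infty$ and $0<\theta<1/\nu$, and fix two bounded families. For a prevalent set of $\psi\in C^\nu(\mathbb R^m,\mathbb R)$ there is a constant $C$ such that*

$$B(\varepsilon^\theta)\le CK+C\,\frac{T+\varepsilon^{-d/\nu}}{\log(1/\varepsilon)} \tag{1.9}$$

*for all sufficiently small $\varepsilon$. The estimate is uniform over all $T,K$, all plants and rivals in the two families, and all their $\varepsilon$-records. For generic $\psi$ it holds along a sequence $\varepsilon\to0$.*

For example, take $T\approx\varepsilon^{-d/\nu}$ samples in $K=o(T)$ runs. With $o(T)$ exceptions, the isolated samples are then recovered to accuracy $T^{-\theta\nu/d}$. This exponent can be taken arbitrarily close to $1/d$, whatever the dimensions $n$ and $m$ are. The constants do depend on $\psi$, $\theta$, and the families.

We briefly compare with earlier work. In the embedding theorems [21], [19], [3], the observable is generic relative to one dynamical system. Sontag [20] treats finitely many unknown parameters. Joly [12] proves observability properties of generic networks, and Berry and Sauer [4] reconstruct unobserved nodes when the equations are known. Sparse models have been fitted to delay data numerically [2].

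Identification of unknown functions is studied in [15] for known model structure, and in [1] for known acyclic graphs with all nodes excited. Wiedemer et al. [23] obtain extrapolation through a known composition function, from known inputs in an open set and under a rank condition and an initial condition. We are not aware of an earlier result which is uniform over all nonparametric plants and all flowsheets.

Besides the counts of Hilbert and Vitushkin, we borrow the use of random perturbations and covering numbers from [19]. The principle that one random measurement can serve a whole class of simple objects is familiar from compressed sensing [5].

Section 2 reduces theorem 1.1 to a statement on joint invariant measures. Section 3 contains the entropy argument. In section 4 we prove theorem 1.2 and prepare the case $\nu=\infty$. Theorem 1.1 is proved in section 5. Section 6 treats networks in discrete and continuous time, and the optimality of $d$. We close with a discussion in section 7.

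## 2 Reduction to joint invariant measures

Plant and rival, run side by side, define a continuous map on $\mathbb R^N$, $N=n+\tilde n$. A *matching* is a compactly supported invariant probability measure $\lambda$ of this map such that $y_0=\tilde y_0$ almost surely, and whose first marginal satisfies (1.4), (1.5). We call $\psi$ *rigid* if

$$z_0=\tilde z_0\quad\lambda\text{-almost surely} \tag{2.1}$$

for every matching $\lambda$ of any two models satisfying (1.2).

**Lemma 2.1** *Claims (a) and (b) of theorem 1.1 hold for every rigid $\psi$.*

**Proof:** In case (a), every weak limit of the empirical measures of $(x_t,\tilde x_t)$ is a matching with first marginal $\mu$. By (2.1), the continuous function $|z_0-\tilde z_0|$ has integral zero for each such limit. This proves (1.6).

In case (b), glue the two invariant measures along the common law of their output sequences. The resulting coupling is carried by the compact, forward invariant set of pairs in the product of the supports which have equal outputs. A weak limit of the time averages of this coupling is a matching with the same two marginals. By (2.1) and invariance, $z_t=\tilde z_t$ for all $t$, almost surely. This proves the lemma. ∎

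## 3 Finite records and metric entropy

In this section we fix $\nu<\infty$, two bounded families, and $0<\theta<\theta'<1/\nu$. Throughout, $\varepsilon$ is small. Constants $c,C,c_1,c_2$ do not depend on $\varepsilon,T,K$ or on the models.

All signals computed from the cube $|x|,|w|\le R$ are uniformly bounded. In particular, all values of $Z,\tilde Z$ lie in a fixed cube $Q$. The maps $F,Z,G$ are uniformly Lipschitz, and they depend Lipschitz continuously on the black boxes in the sup-norm. By (1.3), each family therefore contains a finite $\varepsilon$-net for the sup-norm of $(F,Z,G)$ on the cube. The number $\mathcal N$ of pairs of net models satisfies

$$\log\mathcal N\le C\varepsilon^{-d/\nu}. \tag{3.1}$$

We next construct a random white box. Let $r_j=16^{-j}$ and $A_j=j^{-2}r_j^\nu$, for $j\ge1$. A *layer* is a pair $(j,\sigma)$ with $\sigma\in\{0,\frac18,\dots,\frac78\}^m$. Its *cells* are the open cubes of side $r_j$ with centers $r_j(\sigma+\alpha)$, $\alpha\in\mathbb Z^m$. The *core* of a cell is the concentric closed cube of half the side length.

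Choose a smooth function $\chi$ with support in $|z|<\frac12$ and equal to $1$ on $|z|\le\frac14$. For any $\psi_0\in C^\nu$ put

$$\psi(z)=\psi_0(z)+\sum_{j,\sigma,\alpha}A_j\,g_{j\sigma\alpha}\,\chi(z/r_j-\sigma-\alpha), \tag{3.2}$$

with independent coefficients $g_{j\sigma\alpha}$, uniformly distributed in $[-1,1]$. The series converges in $C^\nu$, uniformly in the coefficients. Hence the law of $\psi-\psi_0$ has compact support. Moreover, the Lipschitz constant of $\psi$ on $Q$ has a deterministic bound. The constants below depend on $\psi_0$ only through an upper bound for its Lipschitz constant on $Q$.

A *lattice record* consists of a pair of net models, a division of $\{1,\dots,T\}$ into runs, and points $(\xi_t,\omega_t)$, $(\tilde\xi_t,\tilde\omega_t)$ of the two cubes with coordinates in $\varepsilon\mathbb Z$. Its *calls* at time $t$ are $\zeta_t=Z(\xi_t)$ and $\tilde\zeta_t=\tilde Z(\tilde\xi_t)$. It is *admissible* if

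$$\begin{aligned}
|\xi_{t+1}-F(\xi_t,\omega_t)|&\le c_1\varepsilon\quad\text{within runs},\\
|\omega_t-\psi(\zeta_t)|&\le c_1\varepsilon,\\
|G(\xi_t,\omega_t)-\tilde G(\tilde\xi_t,\tilde\omega_t)|&\le c_1\varepsilon,
\end{aligned} \tag{3.3}$$

and if the first two conditions also hold for the rival.

Given two $\varepsilon$-records for the same measurements, replace the models by nearest net models and round all coordinates towards zero. For suitable $c_1$ the result is an admissible lattice record, and its calls lie within $c_1\varepsilon$ of $z_t,\tilde z_t$.

We call a time $t$ a *test* for a given layer if one of the two calls at time $t$ lies in the core of a cell which contains neither the other call at time $t$ nor any earlier call. This notion does not involve $\psi$. At a test, one model meets a new random coefficient which the other model does not see.

We put $r=(\varepsilon/4)^\theta$ and use only layers with

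$$\varepsilon^{\theta'}\le r_j\le r/4. \tag{3.4}$$

Let $H$ be the number of such $j$. Since $\theta<\theta'<1/\nu$,

$$c\log(1/\varepsilon)\le H\le C\log(1/\varepsilon),\qquad \log(A_j/\varepsilon)\ge c\log(1/\varepsilon). \tag{3.5}$$

**Lemma 3.1** *Suppose that a lattice record has $B$ times $t$ such that $|\zeta_t-\tilde\zeta_t|>r/2$ and $|\zeta_t-\zeta_s|>r/2$ for all $s\ne t$. Then some layer (3.4) has at least $(B-T/H)/(2\cdot8^m)$ tests.*

**Proof:** For these times $t$ and for $j$ as in (3.4), the shells

$$\{\zeta;\ r_j/16<|\zeta-\zeta_t|\le r_j\}$$

are pairwise disjoint. The rival makes $T$ calls. For some $j$, therefore, at most $T/H$ of the shells contain a call of the rival. Discard the corresponding times.

Every point of $\mathbb R^m$ lies within $r_j/16$ of a center in one of the $8^m$ layers $(j,\sigma)$. Choose $\sigma$ so that this holds for $\zeta_t$ at no fewer than $(B-T/H)/8^m$ of the remaining times.

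Consider the cell of such a point $\zeta_t$. It lies within distance $r_j$ of $\zeta_t$. Hence it contains neither $\tilde\zeta_t$ nor any $\zeta_s$ with $s\ne t$. In particular, the two models never call this cell at the same time. A call of the rival in this cell avoids the shell, and so lies within $r_j/8$ of the center. Thus all calls in the cell lie in its core, and the first of them is a test.

Different $t$ give different cells, and one time can be first for at most two cells. This proves the lemma. ∎

**Lemma 3.2** *Almost surely, for all sufficiently large $i$ and $\varepsilon=2^{-i}$, every admissible lattice record has at most*

$$CK+C\,\frac{T+\varepsilon^{-d/\nu}}{\log(1/\varepsilon)} \tag{3.6}$$

*tests in each layer (3.4).*

**Proof:** Fix $\varepsilon$, a layer $(j,\sigma)$, and a pair of net models. Give a lattice record with $K$ runs and $V$ tests the weight $(A_j/\varepsilon)^V\varepsilon^{NK}$. Let $W_T$ be the expected total weight of all admissible lattice records of length $T$, with $W_0=1$. We claim that

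$$W_{T+1}\le c_2W_T. \tag{3.7}$$

Fix a lattice record of length $T$ and extend it by one step. If the last run continues, (3.3) leaves at most $C$ choices for the new states $(\xi,\tilde\xi)$. If a new run begins, there are at most $C\varepsilon^{-N}$ choices, and the weight gains a factor $\varepsilon^N$. The new states determine the new calls $\zeta,\tilde\zeta$, and they decide whether the step is a test. For any $\psi$, at most $C$ pairs $(\omega,\tilde\omega)$ are admissible. This settles the steps which are not tests.

Suppose now that the step is a test, with $\zeta$ in the core of a new cell. The case of $\tilde\zeta$ is symmetric. Let $g$ be the coefficient of that cell, and condition on all other coefficients. Admissibility of the first $T$ steps is then decided, and $\psi(\tilde\zeta)$ is fixed, whereas

$$\psi(\zeta)=\text{const}+A_jg.$$

There are at most $C$ possible values of $\tilde\omega$. Since $|G_w|\ge1/R'$, the last condition in (3.3) leaves at most $C$ values of $\omega$ for each of them. These values do not depend on $g$. Each satisfies $|\omega-\psi(\zeta)|\le c_1\varepsilon$ with conditional probability at most $c_1\varepsilon/A_j$. This compensates the new factor $A_j/\varepsilon$ in the weight, and (3.7) follows.

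Now multiply the weight of each admissible record by $(2c_2)^{-T}$, and sum over all lengths $T\ge1$ and all pairs of net models. By (3.7) the sum has expectation at most $\mathcal N$. With probability at least $1-\varepsilon$ it does not exceed $\mathcal N/\varepsilon$. In that event every admissible record satisfies

$$V\log(A_j/\varepsilon)\le\log\mathcal N+T\log(2c_2)+(NK+1)\log(1/\varepsilon).$$

By (3.1) and (3.5) this implies (3.6). For $\varepsilon=2^{-i}$ there are at most $Ci$ layers to consider, and $\sum i2^{-i}<\infty$. The Borel-Cantelli lemma completes the proof. ∎

## 4 Genericity

**Proof of theorem 1.2:** Say that $\psi$ has property $P(i,C)$ if, for $\varepsilon=2^{-i}$, all pairs of $\varepsilon$-records satisfy (1.9) with $B((\varepsilon/4)^\theta)$ on the left. Rounding moves the calls by $O(\varepsilon)=o(\varepsilon^\theta)$. Lemmata 3.1 and 3.2, with (3.5), therefore show that the white box (3.2) almost surely has property $P(i,C)$ for all large $i$. The integer $C$ depends on $\psi_0$ only through a bound on its Lipschitz constant on $Q$.

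Let $O(i,C)$ be the open set of those $\psi'$ for which $\sup_Q|\psi'-\psi|<2^{-i-1}$ for some $\psi$ with property $P(i,C)$. For $2^{-i-2}<\varepsilon\le2^{-i-1}$, an $\varepsilon$-record for $\psi'$ is a $2^{-i}$-record for $\psi$. Hence $\psi'$ satisfies (1.9) for these $\varepsilon$, with constant $4^{d/\nu}C$.

The Borel set $\bigcup_C\liminf_i O(i,C)$ contains (3.2) almost surely, for every $\psi_0$. It is therefore prevalent, which proves the first claim.

The larger set $\bigcup_C\limsup_iO(i,C)$ is also residual. Indeed, the argument is unaffected if finitely many layers are omitted from (3.2), and this makes $\psi-\psi_0$ as small as we please. For each integer $\Lambda$, the $G_\delta$-set $\limsup_iO(i,C)$ with suitable $C$ is thus dense in the open set of functions with Lipschitz constant less than $\Lambda$ on $Q$. These open sets exhaust $C^\nu$. This proves theorem 1.2. ∎

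For $\nu=\infty$ we count Taylor coefficients instead. Given points $b=(b_1,\dots,b_S)$ in $\mathbb R^m$, let $q(\psi,b)=(q_1,\dots,q_S)$ denote the Taylor polynomials of degree $k$ of the functions $\psi(b_l+\cdot)$ at zero.

**Lemma 4.1** *Let $\mathcal E(\eta,q)\in\mathbb R^e$ be a smooth function of $\eta\in\mathbb R^P$ and of $S$ polynomials $q$ of degree at most $k$ in $m$ variables. Assume*

$$e>P+Sm. \tag{4.1}$$

*Then, for generic $\psi\in C^\infty$, there are no $\eta$ and no distinct points $b_1,\dots,b_S$ such that $\mathcal E=0$ and $\partial_q\mathcal E$ is surjective at $(\eta,q(\psi,b))$. For any $\psi_0\in C^\infty$, the same holds for $\psi=\psi_0+\pi$ and almost every polynomial $\pi$ of degree less than $S(k+1)$.*

**Proof:** By Hermite interpolation, $\pi\mapsto q(\psi_0+\pi,b)$ is a surjective affine map for distinct $b_l$. The triples $(\pi,b,\eta)$ which violate the claim therefore form a manifold of codimension $e$. By (4.1) its dimension is smaller than that of the space of polynomials $\pi$. Its projection to that space is a null set.

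The violating pairs $(\eta,q)$ form a $\sigma$-compact set, as do the tuples of distinct points. Hence the exceptional $\psi$ form an $F_\sigma$-set. Its complement is prevalent by the first step. It is thus dense, and so residual. ∎

We also need a form of the decomposition lemma of A. P. Morse [16]. A function is *flat* at a point if its Taylor series vanishes there.

**Lemma 4.2** *Let $\mathcal H\subset C^\infty(\mathbb R^N,\mathbb R)$ be countable. Then there are countably many smooth submanifolds of $\mathbb R^N$ with the following property. Every point $a$ lies on one of them, $M$, such that $h|_M$ is flat at $a$ whenever $h\in\mathcal H$ and $h(a)=0$.*

**Proof:** Start with $M=\mathbb R^N$. Suppose $h|_M$ vanishes at $a$ without being flat. Then, in one of countably many charts, some derivative $\partial^\alpha h$ vanishes at $a$ and has nonzero gradient there. All such points thus lie on countably many hypersurfaces of $M$. Repeat the construction on each hypersurface. It stops in dimension zero. ∎

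We combine this lemma with Federer's form of Sard's theorem [8, 3.4.3]: a $C^\infty$ map sends the set where its rank is at most $d$ to a set of Hausdorff dimension at most $d$.

## 5 Proof of theorem 1.1

By lemma 2.1 it suffices to show that generic white boxes are rigid. Suppose that $\lambda$ is a matching with

$$\lambda\{z_0\ne\tilde z_0\}>0. \tag{5.1}$$

Let $\rho$ denote the common law of the $z_t$ under $\lambda$.

**The case $\nu<\infty$.** Choose $\psi$ generic as in theorem 1.2, for the countably many pairs of bounded families and all rational $\theta\in(0,1/\nu)$. On a cube containing all relevant values of $(x,w)$, each of our two models agrees with a member of a bounded family. To see this, cut off the black boxes outside the ranges of their inputs.

The set of points $z$ at which $\rho$ has lower local dimension at most $d$ has Hausdorff dimension at most $d$; see [7, chapter 10]. By (1.4) it is $\rho$-null. By (5.1) there are therefore $\beta>d$, $\delta>0$, and a set $Y\subset\mathbb R^N$ with $\lambda(Y)>0$ on which

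$$|z_0-\tilde z_0|\ge\delta,\qquad \rho\{z;\ |z-z_0|\le r\}\le r^\beta\quad\text{for all }r\le\delta. \tag{5.2}$$

Choose a rational $\theta$ with $d/(\nu\beta)<\theta<1/\nu$, and fix an integer $L$. Let $\varepsilon\to0$ along the sequence of theorem 1.2. Draw $K=\lceil\varepsilon^{-d/\nu}\rceil$ joint initial states independently from $\lambda$, and follow each for $L$ steps. This gives exact records of both models, with common output and total length $T=KL$.

At any given time the joint state lies in $Y$ with probability $\lambda(Y)$. The probability that it lies in $Y$ while some $z_s$ from another run comes within $\varepsilon^\theta$ of $z_t$ is at most $T\varepsilon^{\theta\beta}$, which tends to zero. The probability that another $z_s$ from the same run comes this close tends to zero by (1.5).

The expectation of $B(\varepsilon^\theta)/T$ is therefore at least $\lambda(Y)-o(1)$. By (1.9) it is at most $C/L+o(1)$, with $C$ independent of $L$. For large $L$ this is a contradiction.

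**The case $\nu=\infty$.** We regard $z_t,\tilde z_t,y_t,\tilde y_t$ as smooth functions of the joint initial state. Apply lemma 4.2 to all functions $y_t-\tilde y_t$ and to all components of the functions $z_t-\tilde z_s$. For each resulting manifold $M$ and each $t$, the points where $z_t|_M$ has rank at most $d$ form a $\lambda$-null set, by Federer's theorem and (1.4).

By (1.5), (5.1), and Poincaré recurrence we can therefore find a point $a$, with its manifold $M$, such that:

- (i) all functions $y_t-\tilde y_t$ are flat on $M$ at $a$;
- (ii) the points $z_t(a)$ are distinct, and all maps $z_t|_M$ have rank greater than $d$ at $a$;
- (iii) $z_t(a)\ne\tilde z_t(a)$ for infinitely many $t$;
- (iv) if $\tilde z_s(a)=z_t(a)$, then $\tilde z_s|_M$ and $z_t|_M$ have the same derivative at $a$.

For each $t$ as in (iii), consider the first time at which either model evaluates $\psi$ at the point $z_t(a)$. Only one of the models does so at that time, by (ii) and (iii). Its input map has rank greater than $d$ on $M$ at $a$, by (ii) and (iv). At most two points share the same first time.

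We can thus choose $N+1$ such points $b_1,\dots,b_{N+1}$ with first times $t_1<\dots<t_{N+1}$. Choose a smooth germ $\gamma:(\mathbb R^{d+1},0)\to(M,a)$ whose compositions with these $N+1$ input maps are all immersions. Let $b_{N+2},\dots,b_S$ be the remaining distinct points at which either model evaluates $\psi$ up to time $t_{N+1}$.

We now compute $k$-jets along $\gamma$, omitting constant terms. Such a jet has $J=\binom{k+d+1}{d+1}-1$ coefficients. Let the parameter $\eta$ consist of the jet of $\gamma$, one Taylor polynomial for each evaluation of a black box, and one base point for each evaluation of a library function. It has

$$P\le NJ+C\binom{k+d}{d} \tag{5.3}$$

components, with $C$ independent of $k$.

Compose truncated power series along the two flowsheets, using $q_l$ whenever $\psi$ is evaluated at $b_l$. This expresses the jet of $(y_{t_l}-\tilde y_{t_l})\circ\gamma$ as a smooth function $\mathcal E_l(\eta,q)$. The map $\mathcal E=(\mathcal E_1,\dots,\mathcal E_{N+1})$ has $e=(N+1)J$ components. It vanishes at our data, by (i).

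We claim that $\partial_q\mathcal E$ is surjective there. The component $\mathcal E_l$ does not depend on $q_{l'}$ for $l<l'\le N+1$. The polynomial $q_l$ enters $\mathcal E_l$ through a single evaluation, at time $t_l$. Suppose that this evaluation belongs to the plant; the other case is symmetric. Then $\partial_{q_l}\mathcal E_l$ sends a polynomial $v$ with $v(0)=0$ to the jet of

$$\big(G_w(x_{t_l},w_{t_l})\cdot v(z_{t_l}-b_l)\big)\circ\gamma. \tag{5.4}$$

Every jet without constant term arises in this way, because $z_{t_l}\circ\gamma$ is an immersion and $G_w\ne0$. The derivative with respect to $q_1,\dots,q_{N+1}$ is thus block triangular with surjective diagonal blocks, and the claim follows.

Since $J$ grows like $k^{d+1}$, (5.3) implies (4.1) for large $k$. The map $\mathcal E$ is determined by discrete data alone: the two flowsheets, the times $t_l$, the assignment of evaluations to indices $l\le S$, and $k$. There are countably many choices. A generic $\psi$ satisfies lemma 4.1 for all those choices which obey (4.1), and we again have a contradiction. This proves theorem 1.1. ∎

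## 6 Application to networks

A *network* is a map of $\mathbb R^m$ with components

$$F_j(x)=u_j\big((x_i)_{i\in p_j}\big),\qquad |p_j|\le d. \tag{6.1}$$

The black boxes $u_j$ and the predecessor sets $p_j$ are unknown. We observe the iteration $x_{t+1}=F(x_t)$ through $y_t=v(\psi(x_t))$, where $v$ is an unknown sensor calibration with $v'\ne0$. This is a model (1.1) with $Z=\mathrm{id}$. Assumption (1.5) now says that periodic points have measure zero. For ergodic $\mu$ it follows from (1.4).

As in [9], let $D_j$ be the projection of $D$ to the coordinates in $p_j$. The *spanned set* $\bar D$ consists of all $x$ whose projections lie in $D_j$ for every $j$.

**Corollary 6.1** *Let $\psi$ be generic in $C^\nu$, and consider two $C^\nu$ networks with calibrations $v,\tilde v$, under the assumptions of theorem 1.1 (a) or (b). Then $\tilde F=F$ on $D$, and $\tilde v=v$ on $\psi(D)$. If the two graphs agree, then $\tilde u_j=u_j$ on $D_j$, and $\tilde F=F$ on all of $\bar D$.*

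**Proof:** The matching constructed in lemma 2.1 has first marginal $\mu$ and, by rigidity, is carried by the diagonal. Its invariance gives $\tilde F=F$ almost everywhere. Equality of the outputs gives $\tilde v\circ\psi=v\circ\psi$ almost everywhere. All claims follow by continuity. ∎

The graph is determined wherever the data can show it. Suppose that the projection of $D$ to the coordinates in $p_j\cup\tilde p_j$ has an interior point at which $\partial_iu_j\ne0$. Differentiating $\tilde F_j=F_j$ there gives $i\in\tilde p_j$.

A simple example is the feedback ring

$$F(x)=\big(4x_m(1-x_m),\,x_1,\dots,x_{m-1}\big).$$

The product of the arcsine measures is invariant and ergodic, and it has dimension $m$. One typical scalar time series thus determines $F$ on $[0,1]^m$, among all $C^\nu$ networks with fewer than $m$ inputs per node.

The proof of $\tilde F=F$ on $D$ applies to any circuits $F,\tilde F$. With sums in the library, additive couplings $F_j=\sum_i u_{ji}(x_i)$ have $d=1$, however dense the graph. For them, ergodic data of dimension greater than one suffice.

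We turn to differential equations $\dot x=F(x)$, with $F$ as in (6.1) and output $\psi(x(t))$. Call a state $a$ with $F(a)\ne0$ *confusable* if the rival has an initial state $\tilde a\ne a$ which produces the same output on some time interval $[0,\tau]$, $\tau>0$.

**Theorem 6.2** *Let $\psi_0\in C^\infty(\mathbb R^m,\mathbb R)$. For almost every polynomial $\pi$ of degree at most $8m(d+1)+1$, the observable $\psi=\psi_0+\pi$ has the following properties, for all $C^\infty$ network vector fields $F,\tilde F$ with at most $d$ inputs per node.*

*The confusable states form a set of Hausdorff dimension at most $d$.*

*Suppose that two bounded solutions have the same output for all $t\ge0$. Let $D$ be the closure of the plant trajectory, and assume that every nonempty relatively open subset of $D$ has Hausdorff dimension greater than $d$. Then $\tilde F=F$ on $D$.*

**Proof:** Apply lemma 4.2 on $\mathbb R^{2m}$ to the time derivatives of all orders of $\psi(x(t))-\psi(\tilde x(t))$ at $t=0$. Suppose that the confusable states have dimension greater than $d$. By Federer's theorem, some confusable pair $(a,\tilde a)$ then lies on a manifold $M$ such that, at this point, all these functions are flat on $M$ and the projection of $M$ to the plant state has rank greater than $d$.

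Choose a germ $\gamma:(\mathbb R^d,0)\to(M,(a,\tilde a))$ whose projected tangent space spans, together with $F(a)$, a space of dimension $d+1$. Let $x(t,s),\tilde x(t,s)$ be the solutions starting at $\gamma(s)$. Then $x(t,s)$ is an immersion at zero, and $\psi(x(t,s))-\psi(\tilde x(t,s))$ is flat there.

Put $k=4m(d+1)$ and $J_0=\binom{k+d}{d}$. The full $k$-jet of this flat function has

$$e=\binom{k+d+1}{d+1}=(4m+1)J_0$$

coefficients. It is a polynomial map $\mathcal E(\eta,q_1,q_2)$, where $q_1,q_2$ are the Taylor polynomials of $\psi$ at $a,\tilde a$. The parameter $\eta$ consists of the nonconstant part of the jet of $\gamma$ and the jets of the $2m$ black boxes. Hence $P+2m\le4mJ_0<e$.

The derivative with respect to $q_1$ is surjective, by the immersion property. There are finitely many pairs of graphs, so lemma 4.1 with $S=2$ excludes this situation for almost every $\pi$. This proves the first claim.

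For the second claim, compactness gives each $a\in D$ a partner $\tilde a$ with the same output for $t\ge0$. The plant trajectory is not stationary, so $F\ne0$ on a dense subset of $D$. If $\tilde F\ne F$ somewhere in $D$, then $F\ne0$ and $F\ne\tilde F$ on some nonempty relatively open $U\subset D$.

For $a\in U$, either $\tilde a\ne a$ or the two solutions separate immediately. In both cases the solution through $a$ is confusable at some rational time. The flow preserves Hausdorff dimension, so $\dim_HU\le d$. This contradiction proves the theorem. ∎

We finally show that the threshold cannot be lowered.

**Proposition 6.3** *Let $\psi\in C^\nu(\mathbb R^m,\mathbb R)$ be nonconstant, $1\le\nu\le\infty$, and $1\le d<m$. Then there are two $C^\nu$ networks (6.1), and an ergodic measure $\mu$ of the first, for which both conclusions of theorem 1.1 fail. The measure $\mu$ satisfies (1.5) and is absolutely continuous on a $d$-dimensional cube. For $\nu=\infty$ there are also two smooth network vector fields whose confusable states contain a $d$-dimensional cube.*

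**Proof:** Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{m-d}$. After relabeling, $\partial_1\psi(c',c'')\ne0$ at some point. Choose $\tilde c''\ne c''$ close to $c''$. The implicit function theorem provides a $C^\nu$ diffeomorphism $\Phi$ near $c'$, changing only the first coordinate, such that

$$\psi(\Phi(x'),\tilde c'')=\psi(x',c'').$$

Let $f$ be the product of $d$ full logistic maps, rescaled to a small cube around $c'$. It has an absolutely continuous ergodic measure and only countably many periodic points. Put

$$F(x)=(f(x'),c''),\qquad \tilde F(x)=(\Phi f\Phi^{-1}(x'),\tilde c''),$$

with a $C^\nu$ extension away from the image of the cube. The orbits of $(x',c'')$ and $(\Phi(x'),\tilde c'')$ have the same output, but lie in different parallel planes.

For vector fields, take a constant nonzero field in $x'$ and its image under $\Phi$, with $\dot x''=0$ in both cases. ∎

## 7 Summary and discussion

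We have studied hybrid models with feedback, whose black boxes have at most $d$ inputs and whose output depends on a generic white box with nonzero derivative. For stationary, nonrepeating data of dimension greater than $d$, one scalar time series determines the input vector of that white box, in the time average. For networks observed through the white box, this identifies the dynamics on the data base in its true coordinates, with no calibration left over.

Unknown parameters of the white box can be treated as constant components of $z$, and are then identified as well. For finite $\nu$, our proofs use only (1.2), uniform Lipschitz bounds, and the nets (3.1). By Gronwall's inequality they therefore also apply when $F$ is the time-one map of a network vector field with bounded $C^\nu$-norm.

Theorem 1.1 does not contain the theorem of [9]. On a known tree, white boxes with two inputs suffice there, whatever the value of $d$. We need $m>d$. This is unavoidable for unknown flowsheets, since a black box could otherwise copy $\psi$.

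Some regularity of the black boxes is unavoidable too. By Kolmogorov's superposition theorem [13], every continuous map on a cube is a circuit of sums and continuous functions of one variable. With such boxes, the counterexample of proposition 6.3 would work in dimension $m-1$, even for $d=1$.

As in [9], we cannot test a given white box for genericity. A polynomial is never generic against circuits of unlimited size, once sums and products are available. Against networks of a given size, theorem 6.2 shows that almost every polynomial of an explicit degree suffices in continuous time. That theorem and the case $\nu=\infty$ also show that identification does not rest on the roughness of generic $C^\nu$ functions.

Several questions remain open. We have not shown that the rival is correct at every single time, and we have no error estimate for $\nu=\infty$. The constants in (1.9) are not explicit, and we give no efficient algorithm for finding an $\varepsilon$-record. We also do not know whether the threshold $d$ persists for a generic smooth white box against black boxes which are only of class $C^1$. That question is close to the differentiable form of Hilbert's problem; see [18], [17], [6] for related results on superpositions.
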